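# Multiscale History PCA: Streaming PCA without Stochastic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-pass PCA algorithm whose guarantee needs no probabilistic model of the data. Let $A_1,A_2,\dots$ be arbitrary $d\times d$ matrices, let $\Sigma\succeq0$ have eigengap $\Delta=\lambda_k-\lambda_{k+1}$, and put $D_n=\max_{t\le n}\|\sum_{i\le t}(A_i-\Sigma)\|$. After an explicit burn-in, the algorithm finds the top-$k$ eigenspace of $\Sigma$ with error $O(D_n/(n\Delta)+n^{-2})$. The first term is optimal even with unlimited memory. The algorithm stores $O(kd)$ numbers and is not given the gap, the scale, the noise level or the horizon. The result implies the rate stated for History PCA by Yang, Hsieh and Wang. It also covers every rank and every positive gap, as well as dependent, infinite-variance, corrupted and deterministic streams. We show that no step-size sequence gives Oja's algorithm this guarantee.

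## 1 Introduction

Principal component analysis (PCA) summarizes data by the leading eigenvectors of a covariance matrix $\Sigma$. Given estimates $A_1,\dots,A_n$ of $\Sigma$, the batch method decomposes their average. By Wedin's theorem [26], its error is $O(\|S_n\|/(n\Delta))$, where $S_t=\sum_{i\le t}(A_i-\Sigma)$ and $\Delta$ is the eigengap. This inequality is deterministic, so probability is needed only to bound $S_n$. The cost is $d^2$ memory.

Streaming algorithms use memory linear in $d$, but their sharp guarantees are tied to particular stochastic models. Yang, Hsieh and Wang [1] proposed the tuning-free History PCA algorithm. Their main theorem concerns $k=1$ and bounded i.i.d. blocks of variance $\mathcal V$, and states
$$\sin^2(w_n,v_1)=O\Big(\frac{\mathcal V}{|2\Delta-1|\,n}\Big).\tag{1}$$
Its proof rescales the data so that $2\Delta>1$, which requires knowledge of the gap. Other work improves the rate and the tuning, but retains a stochastic model.

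We prove a streaming counterpart of the deterministic batch inequality, with $\|S_n\|$ replaced by $\max_{t\le n}\|S_t\|$. The error bound loses no logarithm, no condition number and no factor of $k$. Any maximal inequality for the sums $S_t$ therefore gives a streaming PCA theorem, always for the same algorithm.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the algorithm and its guarantee. Section 5 gives consequences and lower bounds. The main proofs are in the appendices.

## 2 Related Work

### 2.1 Non-streaming PCA Algorithms

Write $\kappa=\lambda_k/\Delta$. Up to logarithms, the power method needs $\kappa$ matrix products, and momentum reduces this to $\sqrt\kappa$; see De Sa et al. [15]. Hardt and Price [13] analyzed the power method with arbitrary inexact products. Aguié, Even and Massoulié [14] did so for its accelerated version. These are the closest deterministic guarantees known to us. They constrain the error of each product separately, so they cannot use cancellation between successive errors. On a stream they lose factors of $\kappa$ and $\sqrt\kappa$, respectively (Section 5.2).

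### 2.2 Streaming PCA Algorithms

For i.i.d. data, Jain et al. [3] showed that Oja's algorithm [2], tuned with the gap, matches the matrix Bernstein rate. Allen-Zhu and Li [4], Huang, Niles-Weed and Ward [5], and Xu and Li [8] treated $k>1$. Gu et al. [6] obtained gap-free rates for $k=1$ under a variance bound alone. Pham, Rinaldo and Sarkar [7] used averaging to attain the optimal leading term for bounded i.i.d. samples without knowing the gap.

Beyond independence, Kumar and Sarkar [9] handled Markov chains. Bonnerjee and Ramdas [10] gave anytime-valid envelopes under conditional unbiasedness and a fourth-moment bound. Kacham and Woodruff [11] studied random orders when $\lambda_1/\lambda_2$ exceeds a large constant. Price and Xun [12] studied arbitrary streams when this ratio is polylogarithmic. We allow any ratio above one and measure the difficulty of a stream by its partial sums.

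Several of our ingredients come from elsewhere.

- Combining momentum buffers with different damping rates is the aggregated momentum of Lucas et al. [16]. Banman et al. [17] observed that non-i.i.d. data can make momentum resonate.
- Controlling noise through partial sums and summation by parts is classical in stochastic approximation [19]. It also underlies work on example ordering [18].
- We regard a run as one linear operator applied to a random start, following [3].
- Searching for a spectral shift appears in [20], and growing batches appear in [21].
- Appendix A uses the classical positivity argument for typically real functions [22].

Our contribution is the deterministic perturbation bound of Lemma 1 and the guarantee built on it.

## 3 Problem Setting and Background

The stream consists of real $d\times d$ matrices $A_1,A_2,\dots$, called blocks. They are arbitrary, except that they do not depend on the algorithm's random draws. The algorithm only multiplies them by vectors. For $A_t=\frac1BX_t^\top X_t$ this can be done one sample at a time. As in [1], arithmetic is exact and memory is counted in real numbers.

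Let $\Sigma$ be any symmetric positive semidefinite matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. It may be a population covariance or the average of the stream. Fix $1\le k<d$ with $\Delta=\lambda_k-\lambda_{k+1}>0$, and put $\kappa=\lambda_k/\Delta\ge1$. Let $V$ hold the top $k$ eigenvectors and $V_\perp$ the others. Define
$$S_t=\sum_{i\le t}(A_i-\Sigma),\qquad D_n=\max_{t\le n}\|S_t\|,\qquad D_n^\perp=\max_{t\le n}\|V_\perp^\top S_tV\|\le D_n .$$
We call $D_n$ the *discrepancy*. The error of an orthonormal $Q\in\mathbb R^{d\times k}$ is $\operatorname{dist}(Q,V)=\|V_\perp^\top Q\|$. This is the sine of the largest principal angle, and it is a metric on $k$-dimensional subspaces.

Norms are Euclidean or spectral, and $\sigma_j$ denotes the $j$th largest singular value. The constants $c$, $C$ and those implicit in $\lesssim$ are absolute.

The idea of the algorithm is as follows. Divide a segment of the stream into $T\asymp\sqrt\kappa$ groups, and use each group mean for one step of a momentum iteration. Each mean has error of order $\sqrt\kappa D_n/n$. These errors are differences of partial sums, so they cancel against a slowly varying iterate. The obstacle is that momentum makes components with smaller eigenvalues oscillate, and the stream can resonate with them. We damp the oscillations by keeping the history of residuals at several time scales.

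## 4 Proposed Algorithms

### 4.1 The multiscale filter

Fix an integer $m\ge1$, which sets the memory budget. For an integer $T\ge40$, put $R=T^{1/(2m+1)}$ and
$$\theta_0=0,\quad c_0=\tfrac12,\qquad \theta_i=R^{1-2i},\quad c_i=\tfrac1{2m}\quad(1\le i\le m),\qquad \beta_i=1-\theta_i .$$

**Algorithm 1: $\mathrm{Filter}(w;\mu,T,\ell)$, for $\mu>0$ and $\ell\ge T$.**

1. Set $b=\lfloor \ell/T\rfloor$ and $x_1=u^0=\dots=u^m=w/T$.
2. For $j=1,\dots,T-1$, let $\bar A_j$ be the mean of the next $b$ blocks, and compute
$$r_j=\bar A_jx_j/\mu-x_j,\qquad u^i\leftarrow\beta_iu^i+r_j\quad(0\le i\le m),\qquad x_{j+1}=x_j+\sum_ic_iu^i .$$
3. Skip the remainder of the $\ell$ blocks and return $x_T$.

The filter is linear in $w$ and acts on a matrix column by column. If every block equals $\Sigma$, it returns $p(\Sigma/\mu-I)w$ for a polynomial $p$. Appendix A shows that $p$ is increasing on $[0,\infty)$ and that
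$$|p|\le1\text{ on }[-1,0],\qquad p(0)\ge\tfrac12,\qquad p(T^{-2})<2,\qquad p(100T^{-2})>4.\tag{2}$$

### 4.2 Locating the gap

The stream is processed in epochs. For an epoch of $N$ blocks, put
$$L=\lceil32\log_2(Nd)\rceil,\qquad T(\tau)=\max\{40,\lceil10/\sqrt\tau\rceil\}.$$
The next routine counts the eigenvalues above $e^y$, up to resolution $\tau$.

**Algorithm 2: $\mathrm{Count}(y,\tau)$.**

1. Draw a fresh standard Gaussian $d\times(k+1)$ matrix.
2. Apply $\mathrm{Filter}(\cdot\,;e^y,T(\tau),\lfloor N/(16L^2)\rfloor)$ to it $L$ times in succession.
3. Return the number of singular values of the result that exceed $3^L$.

### 4.3 Main algorithm: Multiscale History PCA

**Algorithm 3: one epoch of $N$ blocks.**

1. *Scale.* Compute $\hat\lambda=\sigma_k(\bar A\Omega)$, where $\bar A$ is the mean of the first $N/4$ blocks and $\Omega$ is a standard Gaussian $d\times k$ matrix.
2. *Scan.* Set $y=\log\hat\lambda+L$ and $\tau=1$. While $\mathrm{Count}(y,1)<k$, decrease $y$ by one.
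3. *Bisect.* While $\mathrm{Count}(y-2\tau,\tau)>k$:
   - Halve $\tau$.
   - Replace $y$ by the largest $y'\in\{y+\tau,y+2\tau\}$ with $\mathrm{Count}(y',\tau)\ge k$, if there is one.
4. *Refine.* Draw a fresh standard Gaussian $d\times k$ matrix. For $i=1,\dots,L$, apply $\mathrm{Filter}(\cdot\,;e^{y-\tau},T(\tau),\ell_i)$ to it, where
$$\ell_i=\Big\lfloor \frac N{4L}+\frac N{16}\Big(\frac34\Big)^{L-i}\Big\rfloor .$$
Return an orthonormal basis of the result.

If an operation is undefined, or more than $4L$ counts are requested, the epoch returns an arbitrary subspace. The counts therefore use at most $N/4$ blocks, and Step 4 uses at most $N/2$. Unused blocks are skipped.

The full algorithm runs an epoch on blocks $N,\dots,2N-1$ for each $N=4,8,16,\dots$. Its estimate $Q_n$ is the output of the last epoch completed by time $n$. It stores $O(mkd)$ numbers and multiplies each block by at most $k+1$ vectors.

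### 4.4 Theoretical Analysis

Put $\Gamma=m\,\kappa^{1/(4m+2)}$.

**Theorem 1.** *For every stream and every $\Sigma$ as in Section 3, if*
$$n\ge C\Big(\Gamma\,\frac{D_n}{\Delta}\log^3(nd)+\sqrt\kappa\,\log^2(nd)\Big),\tag{3}$$
*then, with probability at least $1-n^{-2}$ over the algorithm's draws,*
$$\operatorname{dist}(Q_n,V)\le C\,\frac{D_n^\perp}{n\Delta}+\frac1{n^2}.$$

The parameter $m$ affects the burn-in (3) but not the error bound. A constant $m$ gives $O(kd)$ memory and makes the exponent of $\kappa$ in $\Gamma$ as small as desired. Taking $m=\lceil\log N\rceil$ in each epoch gives $O(kd\log n)$ memory and replaces $\Gamma$ by $\log n$, because (3) forces $\kappa\le N^2$.

The proof rests on the following lemma. Write $h_i=\lambda_i/\mu-1$ and $\Gamma_T=mR$. Partition an eigenbasis of $\Sigma$ into two sets, spanning $E^+$ and $E^-$, so that
$$h_i\ge T^{-2}\text{ on }E^+,\qquad h_i\le100T^{-2}\text{ on }E^- .$$
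Let $P^\pm$ be the orthogonal projections onto $E^\pm$, and write $x^\pm=P^\pm x$. Suppose that $p(h_i)\ge p_+>0$ on $E^+$ and $|p(h_i)|\le p_-$ on $E^-$.

**Lemma 1.** *Run the filter on $\ell\ge T$ consecutive blocks among the first $n$. Put*
$$\varepsilon=\frac{4T^2}{\ell\mu}D_n,\qquad \varepsilon'=\frac{4T^2}{\ell\mu}\max_{t\le n}\|P^-S_tP^+\|.$$
*If $\Gamma_T\varepsilon\le c$, then every input $w\in\mathbb R^d$ and its output $z$ satisfy*
$$\|w^+\|\le\|z^+\|/p_++C\Gamma_T\varepsilon\,(\|z^+\|+\|w^-\|),\tag{4}$$
$$\|z^-\|\le(p_-+C\varepsilon)\|w^-\|+C\varepsilon'\|z^+\|.\tag{5}$$

The lemma measures the growing component at the end of the segment and the other component at the start. For this reason it needs no upper bound on $\lambda_1/\mu$. It also needs no gap between $E^+$ and $E^-$, so it applies while the algorithm is still searching. It yields the following guarantee for one epoch.

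**Theorem 2.** *Suppose an epoch of length $N$ lies within the first $n$ blocks, and $N\ge C(\Gamma L^3D_n/\Delta+\sqrt\kappa L^2)$. With probability at least $1-N^{-3}$, its output $Q$ satisfies*
$$\operatorname{dist}(Q,V)\le C\frac{D_n^\perp}{N\Delta}+N^{-3}.$$

The last completed epoch has $n/4<N\le n$, so Theorem 2 implies Theorem 1.

## 5 Consequences and Comparisons

### 5.1 Stochastic streams

**Corollary 1.** *Let $0<\delta<1/2$, and let $\mathbb E_{t-1}$ denote expectation given the earlier blocks. Each conclusion below holds with probability at least $1-\delta$ and can be substituted into Theorem 1.*

*(a) Martingale noise. Suppose $E_t=A_t-\Sigma$ satisfies $\mathbb E_{t-1}E_t=0$ and $\|E_t\|\le M$, and that $\mathbb E_{t-1}E_tE_t^\top$ and $\mathbb E_{t-1}E_t^\top E_t$ have norm at most $\mathcal V$. Then*
$$D_n\lesssim\sqrt{n\mathcal V\log(d/\delta)}+M\log(d/\delta).$$

*(b) Infinite variance. Suppose $\mathbb E_{t-1}E_t=0$ and $\mathbb E_{t-1}\|E_t\|^\nu\le\sigma^\nu$ for some $\nu\in(1,2]$. Then*
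$$D_n\lesssim\sigma(n/\delta)^{1/\nu}\log(d/\delta).$$

*(c) Random order. Suppose $n$ fixed positive semidefinite matrices, with norms at most $M$ and average $\Sigma$, arrive in uniformly random order. Then*
$$D_n\lesssim\sqrt{nM\lambda_1\log(nd/\delta)}+M\log(nd/\delta).$$

*When $k=1$, the bounds in (a) and (b) also hold for $D_n^\perp$ with $\log(1/\delta)$ in place of $\log(d/\delta)$.*

*Proof.* Consider a $d\times d$ martingale whose increments have norm at most $a$ and whose two predictable quadratic variations have norm at most $v$. By the matrix Freedman inequality [23], its norm ever reaches $r$ with probability at most $2d\exp(-r^2/(2v+2ar/3))$. For a Euclidean martingale whose conditional second moments sum to at most $v$, the same bound holds with prefactor $2$ [24, Theorem 3.4]. Applying these to $S_t$ and $S_tv_1$ gives (a).

For (b), truncate $E_t$ at norm $a=\sigma(2n/\delta)^{1/\nu}$. With probability at least $1-\delta/2$, no term changes. The conditional means of the truncated terms have total norm at most $n\sigma^\nu a^{1-\nu}\le a$. After centering, the increments are at most $2a$ and the quadratic variations are at most $n\sigma^\nu a^{2-\nu}\le a^2$. The same two inequalities apply.

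For (c), sampling without replacement does not increase the trace moment generating function of a sum [25]. The matrix Bernstein bound, which has the form above with $a=M$ and $v=nM\lambda_1$, therefore holds for each fixed $t$. Take a union bound over $t$. ∎

In case (a), condition (3) holds once $n\ge C\Gamma^2\log^7(nd/\delta)\,(\mathcal V/\Delta^2+M/\Delta+\sqrt\kappa)$. For $k=1$ we then have, with probability at least $1-\delta-n^{-2}$,
$$\sin^2(Q_n,v_1)\lesssim\frac{\mathcal V\log(1/\delta)}{\Delta^2n}+\frac{M^2\log^2(1/\delta)}{\Delta^2n^2}+\frac1{n^4}.$$
Since $\Delta^2\ge2\Delta-1$, this implies the rate (1) whenever $2\Delta>1$.

Our bound also holds when $2\Delta<1$, where History PCA without rescaling does not have rate $1/n$. The version analyzed in [1] is Oja's algorithm with $\eta_1=1$ and $\eta_t=1/(t-1)$. On the constant stream $\operatorname{diag}(\lambda_1,\lambda_2)$, it multiplies the tangent of the angle by $\prod_t(1+\eta_t\lambda_2)/(1+\eta_t\lambda_1)$, which has order $n^{-\Delta}$.

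Corruption and drift need no separate analysis. Adding arbitrary matrices $C_t$ to the blocks, even with knowledge of the whole stream, increases $D_n$ and $D_n^\perp$ by at most $\max_{t\le n}\|\sum_{i\le t}C_i\|$.

### 5.2 Comparison with other algorithms

The rate $D_n/(n\Delta)$ is optimal on every stream, regardless of memory.

**Proposition 1.** *Suppose $D_n\le n\Delta$. There is a matrix $\Sigma'$ with the same eigenvalues as $\Sigma$, relative to which the same stream has discrepancy at most $2D_n$, such that every estimate has error at least $D_n/(2n\Delta)$ for $\Sigma$ or for $\Sigma'$.*

*Proof.* Rotate the $k$th and $(k+1)$st eigenvectors in their plane by an angle with sine $D_n/(n\Delta)$. Then $\|\Sigma'-\Sigma\|=D_n/n$, and the two top-$k$ eigenspaces are at distance $D_n/(n\Delta)$. Apply the triangle inequality. ∎

Next, Theorem 1 fails for Oja's algorithm, and in particular for the algorithm analyzed in [1].

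**Proposition 2.** *Let $\kappa\ge2$ be an integer, $n=2\kappa^2$ and $\Sigma=\operatorname{diag}(1,1-1/\kappa)$. For any fixed steps $\eta_t\ge0$, there is a positive semidefinite stream with $D_n=1$ and $D_n^\perp=0$ on which Oja's algorithm, started uniformly at random, has $\tan(w_n,v_1)\ge e^{-4}$ with probability at least $1/2$.*

*Proof.* Here $\Delta=1/\kappa$. In each consecutive pair of times, put $\operatorname{diag}(2,1-\Delta)$ at the time with the smaller step $\eta$, and $\operatorname{diag}(0,1-\Delta)$ at the other. Over the pair, the first coordinate of the unnormalized iterate is multiplied by $1+2\eta$. The second is multiplied by at least
$$(1+(1-\Delta)\eta)^2\ge\max\{1,\;1+2\eta-4\Delta^2\}.$$
The ratio of the two factors is at most $1+4\Delta^2$. Over $\kappa^2$ pairs, the tangent therefore shrinks by a factor of at most $e^4$. It starts at or above $1$ with probability $1/2$. ∎

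For large $\kappa$ this stream satisfies (3) with $m=1$, so our error on it is at most $n^{-2}$.

The noisy power theorems [13, 14] reach error $\epsilon$ when each product has error $O(\epsilon\Delta)$. If the stream supplies $J$ products, the discrepancy bounds each error by $O(JD_n/n)$. This gives the following comparison. Each bound is subject to its own starting conditions.

| Method | Error bound | Memory | Spectral information used |
|---|---|---|---|
| Batch PCA | $O(D_n/(n\Delta))$ | $O(d^2)$ | none |
| Noisy power [13] | $\tilde O(\kappa D_n/(n\Delta))$ | $O(kd)$ | $\kappa$ |
| Accelerated noisy power [14] | $\tilde O(\sqrt\kappa D_n/(n\Delta))$ | $O(kd)$ | $\lambda_k,\lambda_{k+1}$ |
| Theorem 1 | $O(D_n/(n\Delta)+n^{-2})$ | $O(mkd)$ | none |

## 6 Conclusions

A tuning-free algorithm with linear memory attains the optimal discrepancy rate for PCA on arbitrary streams, at every rank. The gain over earlier sharp rates is the removal of the stochastic model. In the i.i.d. case, specialized analyses remain stronger in some respects: [3] has a shorter burn-in, [7] has a finer leading term, and [6] needs no gap. Our constants are not optimized, and we report no experiments. We leave open whether the factor $\Gamma$ in (3) can be removed with $O(kd)$ memory.

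## Appendix A. Proof of Lemma 1

Write $\nabla x_j=x_j-x_{j-1}$. We use throughout that $\log T=(2m+1)\log R\le3\Gamma_T$.

### A.1 The noiseless filter

Put $\gamma_t=\sum_ic_i\beta_i^t\in[\frac12,1]$, $x_0=0$ and $r_0=w/T$. Algorithm 1 reads $\nabla x_{j+1}=\sum_{l=0}^j\gamma_{j-l}r_l$. In generating functions this is $x=Fr$, where
$$F=\sum_ic_iF_i,\qquad F_i(\zeta)=\frac{\zeta}{(1-\zeta)(1-\beta_i\zeta)} .$$
For $h\ge-1$, define $g_h$ by the Taylor expansion
$$G_h=\frac F{1-hF}=\sum_{t}g_h(t)\zeta^t .$$
Then $g_h(t)=0$ for $t\le0$, $g_h(1)=1$, and $p(h)=g_h(T)/T$.

Let $\zeta=qe^{\mathrm i\omega}$ with $0<q<1$, and put $\rho=1-q$ and $\xi=|1-\zeta|$. The ratio $F_0/F_i=\beta_i+\theta_i/(1-\zeta)$ has real part at least $1/2$. So $F_i/F_0$ has positive real part and modulus at most $2$. Since $c_0=1/2$ and $|F_0|=q/\xi^2$,
$$\frac q{2\xi^2}\le|F|\le\frac{2q}{\xi^2}.\tag{6}$$
Also,
$$1/F_i=(q^{-1}+\beta_iq)\cos\omega-1-\beta_i-\mathrm i\,(q^{-1}-\beta_iq)\sin\omega .\tag{7}$$
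Hence $\operatorname{Im}(1/F)=-W\sin\omega$, where $W=\sum_ic_i(q^{-1}-\beta_iq)|F_i/F|^2$. Using (6), $q^{-1}-\beta_iq\ge\rho+\theta_i$ and $|1-\beta_i\zeta|\le\theta_i+\xi$, we get
$$W\ge\frac14\sum_ic_i\frac{(\rho+\theta_i)\xi^2}{(\theta_i+\xi)^2}>0,\qquad \operatorname{Im}G_h=W|G_h|^2\sin\omega .\tag{8}$$

Thus $F$ is real only on the real axis, and every pole of $G_h$ in the unit disc is real. On $(-1,0]$ we have $-\frac12<F\le0$. On $(0,1)$, $F$ increases from $0$ to $\infty$ with $F'>0$. So $G_h$ has no pole in the disc when $-1\le h\le0$. When $h>0$, it has exactly one pole $\zeta_h\in(0,1)$, with principal part
$$\frac{a_h}{1-\zeta/\zeta_h},\qquad a_h=\frac1{h^2\zeta_hF'(\zeta_h)}>0 .$$

**Lemma 2.** *Let $t\ge1$. For $-1\le h\le0$ we have $|g_h(t)|\le t$. For $h\ge0$, $g_h(t)$ is a polynomial in $h$ with nonnegative coefficients, and*
$$\frac t2+\frac{h(t^3-t)}{24}\le g_h(t)\le\frac{\sinh(t\sqrt h)}{\sqrt h},\qquad 0\le\nabla g_h(T-l)\le\frac{2g_h(T)}{l+1}\quad(0\le l<T).$$
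*In particular, (2) holds, and $|g_h(t)|\lesssim t$ for $-1\le h\le100T^{-2}$ and $t\le T$.*

*Proof.* For $h\le0$ we have $\pi q^tg_h(t)=\int_{-\pi}^\pi\operatorname{Im}G_h\,\sin(t\omega)\,d\omega$. By (8), $\operatorname{Im}G_h$ has the sign of $\sin\omega$. Since $|\sin t\omega|\le t|\sin\omega|$, we get $q^t|g_h(t)|\le tq\,g_h(1)=tq$. Let $q\to1$.

For $h\ge0$, expand $G_h=\sum_{j\ge0}h^jF^{j+1}$. Coefficientwise, $F_0/2\le F\le F_0$. The coefficient of $\zeta^t$ in $F_0^{j+1}$ is $\binom{t+j}{2j+1}\le t^{2j+1}/(2j+1)!$. This gives the upper bound, and the terms $j=0,1$ give the lower bound.

Finally, $\nabla g_h(t)=\gamma_{t-1}+h\sum_{l=1}^{t-1}\gamma_{t-1-l}\,g_h(l)$ lies in $[J_t/2,J_t]$, where $J_t=1+h\sum_{l<t}g_h(l)$ is nondecreasing. Therefore $g_h(T)\ge(l+1)J_{T-l}/2\ge(l+1)\nabla g_h(T-l)/2$. ∎

### A.2 Removing the growing mode

In the *lower case*, $-1\le h\le100T^{-2}$, take $\rho=20/T$. In the *upper case*, $h\ge T^{-2}$, take $\rho=1/(4T)$. In both cases $q\ge1/2$. Let $\tilde g_h(t)$, $t\in\mathbb Z$, be the Laurent coefficients of $G_h$ on the circle $|\zeta|=q$.

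**Lemma 3.** *In the lower case, $g_h=\tilde g_h$. In the upper case, $g_h(t)=\tilde g_h(t)+a_h\zeta_h^{-t}$ for all $t\in\mathbb Z$. In both cases,*
$$\max_{|t|\le T}|\tilde g_h(t)|\lesssim T,\qquad \sum_{|t|\le T}|\nabla\tilde g_h(t)|^2\lesssim T,$$
*and convolution with $\nabla^2\tilde g_h$ has norm $\lesssim\Gamma_T$ on $\ell^2(\{0,\dots,T\})$.*

*Proof.* The term $i=0$ in (8) gives $W\gtrsim1/T$. If $\xi\ge R/T$, some $\theta_i$ is within a factor $2R$ of $\xi$, and its term gives $W\gtrsim\xi/(mR)$. If $\xi<R/T$, that bound follows from $W\gtrsim1/T$. Thus
$$W\gtrsim1/T+\xi/\Gamma_T.\tag{9}$$
We bound $1/G_h=1/F-h$ on three parts of the circle.

*Part I: $\pi/2\le|\omega|\le\pi$.* Here $|F_i|\le q/\xi\le1/\sqrt2$, so $|1/F|\ge\sqrt2$. By (7), every $F_i$ has negative real part, and hence so does $1/F$. As $h\ge-1$, it follows that $|1/F-h|\ge\sqrt2-1$.

*Part II: $|\omega|\le\rho/2$.* Here $\rho^2\le\xi^2\le5\rho^2/4$. In the upper case, (6) gives $|1/F|\le5\rho^2<h/2$. In the lower case, it gives $|1/F|\ge200T^{-2}$, which suffices if $h\ge0$. If $h<0$, then (7) gives $\operatorname{Re}(1/F_i)\ge\rho^2-5\omega^2/4>0$. So $\operatorname{Re}(1/F)>0$ and $|1/F-h|\ge|1/F|$. In all cases, $|G_h|\lesssim T^2$.

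*Part III: $\rho/2\le|\omega|\le\pi/2$.* Here $|\sin\omega|\gtrsim\xi$, so $|1/G_h|\ge W|\sin\omega|\gtrsim\xi^2/\Gamma_T$. Moreover, (8) and (9) give $\xi^2|G_h|^2\lesssim T\operatorname{Im}G_h\,\sin\omega$.

Part II at $\omega=0$ shows that $\zeta_h<q$ in the upper case, and that $\zeta_h>q$ in the lower case with $h>0$. Expanding the principal part gives the stated relations between $g_h$ and $\tilde g_h$.

The function $\operatorname{Im}G_h\,\sin\omega$ is nonnegative, and its integral over $[-\pi,\pi]$ is $\pi(q\tilde g_h(1)-\tilde g_h(-1)/q)$. This equals $\pi q$ in the lower case. In the upper case it equals $\pi q-\pi a_h(q/\zeta_h-\zeta_h/q)\le\pi q$. Combining the three parts,
$$\sup_\omega\xi^2|G_h|\lesssim\Gamma_T,\qquad\int\xi^2|G_h|^2d\omega\lesssim T,\qquad\int|G_h|^2d\omega\lesssim T^3,$$
where the last bound follows from the second and $\xi\ge\rho$.

For $|t|\le T$, the weights $q^t$ are bounded above and below by absolute constants. By Parseval's identity, the three bounds give, in order, the convolution bound, $\sum_{|t|\le T}|\nabla\tilde g_h(t)|^2\lesssim T$, and $\sum_{|t|\le T}|\tilde g_h(t)|^2\lesssim T^3$. The last shows that some value of $\tilde g_h$ in this range is $O(T)$. The second, with Cauchy–Schwarz, shows that any two values differ by $O(T)$. ∎

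### A.3 The perturbed filter

Let $g(t)$ and $\tilde g(t)$ be the matrices that are diagonal in the eigenbasis of $\Sigma$, with entries $g_{h_i}(t)$ and $\tilde g_{h_i}(t)$. We use the upper case on $E^+$ and the lower case on $E^-$. For vector sequences, define
$$\|\chi\|_1=\sum_j\|\chi_j\|,\qquad\|\chi\|_2^2=\sum_j\|\chi_j\|^2,\qquad\|y\|_*=\max_{0\le j\le T}\|y_j\|+\Big(T\sum_{j=1}^T\|\nabla y_j\|^2\Big)^{1/2}.$$
For $\chi$ supported on $\{0,\dots,T\}$, Lemma 3 gives
$$\|\nabla\tilde g*\chi\|_*\lesssim\Gamma_T\sqrt T\,\|\chi\|_2,\qquad\|(\nabla\tilde g*\chi)_T\|\lesssim\sqrt T\,\|\chi\|_2,\qquad\|\tilde g*\chi\|_*\lesssim T\|\chi\|_1.\tag{10}$$
The first two bounds follow coordinate by coordinate, after summing squares. The third follows in the same way when $\chi$ is supported at one time, and then in general by the triangle inequality.

**Summation by parts.** Suppose the segment starts after time $t_0$. Put $s_j=(S_{t_0+jb}-S_{t_0})/(b\mu)$. Since $b\ge\ell/(2T)$,
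$$s_0=0,\qquad\|s_j\|\le\varepsilon/T,\qquad\|P^-s_jP^+\|\le\varepsilon'/T .$$
For $1\le j<T$, set $\varphi_j=s_jx_j$ and $\psi_j=s_{j-1}\nabla x_j$. Set both to zero at all other times. For $1\le j<T$,
$$r_j=(\Sigma/\mu-I)x_j+(s_j-s_{j-1})x_j=(\Sigma/\mu-I)x_j+\nabla\varphi_j-\psi_j .$$
Because $g(t)=0$ for $t\le0$, forcing at time $T$ does not affect $x_0,\dots,x_T$. Hence
$$x_j=g(j)w/T+(\nabla g*\varphi)_j-(g*\psi)_j\qquad(0\le j\le T).\tag{11}$$

Define $y$ by (11) with $\tilde g$ in place of $g$, and put $e=x-y$. By Lemma 3, $e_j\in E^+$ and $e_j=Z^{T-j}e_T$, where $Z=\operatorname{diag}(\zeta_{h_i})$ on $E^+$. Since $\zeta^t(1-\zeta)\le1/(t+1)$ on $[0,1]$,
$$\|e_j\|\le\|e_T\|,\qquad\|\nabla e_j\|\le\frac{\|e_T\|}{T-j+1}.\tag{12}$$
Let $\Xi=\|y\|_*+\|e_T\|$. Then
$$\|\varphi_j\|\le\varepsilon\Xi/T,\qquad\|\psi\|_1\lesssim\varepsilon\Xi\log T/T .$$
By (10), $\|y\|_*\lesssim\|w\|+\Gamma_T\varepsilon\Xi$. Also $e_T=z^+-y_T^+$. Therefore
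$$\Xi\lesssim\|w\|+\|z^+\|+\Gamma_T\varepsilon\Xi.\tag{13}$$

**The upper component.** Take $j=T$ in (11), project onto $E^+$, and multiply by $Tg(T)^{-1}$. On $E^+$, Lemma 2 gives $\|g(T)^{-1}g(T-l)\|\le1$ and $\|g(T)^{-1}\nabla g(T-l)\|\le2/(l+1)$. So
$$\|w^+-Tg(T)^{-1}z^+\|\le T\sum_{l=1}^{T-1}\frac{2\|\varphi_l\|}{l+1}+T\|\psi\|_1\lesssim\Gamma_T\varepsilon\Xi.\tag{14}$$
Since $p\ge1/2$ on $E^+$, this gives $\|w^+\|\le2\|z^+\|+C\Gamma_T\varepsilon\Xi$. Substitute this into (13). For small enough $c$ we may absorb the terms containing $\Xi$, which leaves
$$\Xi\lesssim\|z^+\|+\|w^-\|.\tag{15}$$
Now (14) and (15) prove (4).

**The lower component.** Here $x^-=y^-$. Put $Y=\|y^-\|_*$. Write $\psi^-=\psi'+\psi''$, where $\psi'_j=P^-s_{j-1}\nabla y_j$ and $\psi''_j=P^-s_{j-1}\nabla e_j$ for $1\le j<T$. Splitting each vector into its two components and using (12),
$$\sqrt T\|\varphi^-\|_2+T\|\psi'\|_1\lesssim\varepsilon'\Xi+\varepsilon Y,\qquad\|\psi''_j\|\le\frac{\varepsilon'\Xi}{T(T-j+1)} .$$
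By (10), $Y\lesssim\|w^-\|+\Gamma_T(\varepsilon'\Xi+\varepsilon Y)$. Absorbing the last term gives $Y\lesssim\|w^-\|+\Gamma_T\varepsilon'\Xi$.

Now take $j=T$ in (11). Apply the second bound of (10) to $\varphi^-$ and the third to $\psi'$. For $\psi''$, use $\|g(T-j)P^-\|\lesssim T-j$ from Lemma 2. This gives
$$\|z^--g(T)w^-/T\|\lesssim\varepsilon'\Xi+\varepsilon Y\lesssim\varepsilon'\Xi+\varepsilon\|w^-\|,$$
where the last step uses $\Gamma_T\varepsilon\le c$. Together with (15) and $\varepsilon'\le\varepsilon$, this proves (5). ∎

## Appendix B. Proof of Theorem 2

### B.1 The Gaussian draws

Put $K=2^{L/8}\ge(Nd)^4$.

**Lemma 4.** *Let $\Pi\in\mathbb R^{d\times d}$ be fixed, and let $\Omega$ be a standard Gaussian $d\times r$ matrix with $r\le d$. With probability at least $1-2d^3/K$, we have $\|\Omega\|\le K$ and $\sigma_j(\Pi\Omega)\ge\sigma_j(\Pi)/K$ for all $j\le r$.*

*Proof.* Markov's inequality gives $\Pr(\|\Omega\|>K)\le d/K$. Projecting onto the top $j$ singular directions of $\Pi$ and keeping $j$ columns gives $\sigma_j(\Pi\Omega)\ge\sigma_j(\Pi)\sigma_j(\Omega_j)$, where $\Omega_j$ is a standard Gaussian $j\times j$ matrix. If $\sigma_j(\Omega_j)<1/K$, some column lies within $\sqrt j/K$ of the span of the others. Each such distance is the absolute value of a standard Gaussian, so this has probability at most $j^{3/2}/K$. Sum over $j$. ∎

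An epoch makes at most $4L+2$ draws. The matrix that multiplies each draw is determined by the stream and the earlier draws. So the conclusion of Lemma 4 holds for all of them, except with probability at most $(4L+2)\cdot2d^3/K\le N^{-3}$. We work on this event, and the rest of the proof is deterministic.

Call $(\mu,\tau)$ *admissible* if $\mu\ge e^{-4}\lambda_k$ and $\tau\ge1/(8\kappa)$. For an admissible pair, $T=T(\tau)\le40\sqrt\kappa$, so $T^2/\mu\lesssim1/\Delta$ and $\Gamma_T\lesssim\Gamma$. By the hypothesis of Theorem 2, every filter run with such a pair has $\ell\ge T$ and
$$\Gamma_T\varepsilon\lesssim\frac{\Gamma L^2D_n}{N\Delta}.$$
If the constant in that hypothesis is large enough, Lemma 1 applies, and the coefficients $C\Gamma_T\varepsilon$, $C\varepsilon$ and $C\varepsilon'$ in (4) and (5) are all at most $\eta=1/(10L)$.

### B.2 Counting

**Lemma 5.** *If $(e^y,\tau)$ is admissible, then*
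$$\min\big\{k+1,\ \#\{i:\lambda_i\ge e^{y+\tau}\}\big\}\le\mathrm{Count}(y,\tau)\le\#\{i:\lambda_i>e^y\}.$$

*Proof.* Let $\Pi$ be the product of the $L$ filters. For $\alpha\in\{2,4\}$, let $E^+$ be spanned by the eigenvectors with $p(h_i)>\alpha$, and let $d_\alpha$ be its dimension. By (2), Lemma 1 applies with $p_+=p_-=\alpha$.

Let $w_0,\dots,w_L$ be the successive images of any vector. Put $a_i=\alpha^{-i}\|w_i^+\|$ and $b_i=\alpha^{-i}\|w_i^-\|$. Then (4) and (5) give
$$a_{i-1}\le a_i+4\eta(a_i+b_{i-1}),\qquad b_i\le b_{i-1}+\eta(a_i+b_{i-1}).$$
Sum the first inequality backward and the second forward. Since $5\eta L=1/2$,
$$\max_ia_i+\max_ib_i\le2(a_L+b_0).$$
For $w_0\in E^+$, this gives $\|\Pi w_0\|\ge\alpha^L\|w_0\|/2$. On the kernel of $P^+\Pi$, which has codimension at most $d_\alpha$, it gives $\|\Pi w_0\|\le2\alpha^L\|w_0\|$. Hence $\sigma_j(\Pi)\ge4^L/2$ for $j\le d_4$, and $\sigma_j(\Pi)\le2^{L+1}$ for $j>d_2$.

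Since $2^{L+1}K<3^L<4^L/(2K)$, Lemma 4 places the count between $\min\{k+1,d_4\}$ and $d_2$. The claim follows from (2) and $1+100T^{-2}\le e^\tau$. ∎

### B.3 The search

In Step 1, $\|\bar A-\Sigma\|\le8D_n/N\le\lambda_k/2$. Weyl's inequality and Lemma 4 give $|\log\hat\lambda-\log\lambda_k|\le\log(2K)<L$.

The scan therefore starts above $\log\lambda_k$. By Lemma 5, it continues while $y\ge\log\lambda_k$, and it stops no later than the first $y\le\log\lambda_k-1$. It makes at most $2L+3$ calls, all admissible, and ends with $\tau=1$ and
$$y<\log\lambda_k\le y+2\tau.\tag{16}$$

We show that Step 3 preserves (16) and $\tau\ge1/(8\kappa)$. These conditions make the loop test admissible. If the test exceeds $k$, then
$$\lambda_{k+1}>e^{y-2\tau}\ge\lambda_ke^{-4\tau}\ge\lambda_k(1-4\tau),$$
so $\tau>1/(4\kappa)$. After halving, $\tau\ge1/(8\kappa)$ and $y<\log\lambda_k\le y+4\tau$, so the next two calls are admissible. The updated value $y'$ satisfies $y'<\log\lambda_k$, by Lemma 5 if it differs from $y$. Either $y'=y+2\tau$, or the count at $y'+\tau$ was less than $k$. In both cases $\log\lambda_k\le y'+2\tau$, which restores (16).

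Since $\kappa\le N^2$, the loop runs at most $\log_2(8\kappa)\le L/4$ times. The total number of calls is at most $2L+4+3L/4\le4L$.

When the loop ends, Lemma 5 gives $\lambda_{k+1}<e^{y-\tau}$. With $\mu=e^{y-\tau}$, the pair $(\mu,\tau)$ is admissible and
$$\lambda_{k+1}<\mu,\qquad\lambda_k>\mu(1+100T^{-2}).\tag{17}$$

### B.4 Refinement

Take $E^+=\operatorname{span}V$. By (2) and (17), we may use $p_+=4$ and $p_-=1$. The $i$th filter in Step 4 has $\ell_i\gtrsim N(3/4)^{L-i}$. It therefore satisfies
$$\|w^+\|\le(\tfrac14+\eta)\|z^+\|+\eta\|w^-\|,\qquad\|z^-\|\le(1+\eta)\|w^-\|+\eta_i\|z^+\|,$$
where $\eta_i\le\eta\le1/20$ and $\eta_i\lesssim(4/3)^{L-i}D_n^\perp/(N\Delta)$. If $\|w^-\|\le t\|w^+\|$ with $t\le1$, these inequalities give
$$\|z^+\|\ge3\|w^+\|,\qquad\|z^-\|\le(t/2+\eta_i)\|z^+\|.\tag{18}$$

Let $\Pi$ be the product of the $L$ filters. Iterating (18) from $t=0$ yields $\sigma_k(\Pi)\ge\sigma_k(\Pi V)\ge3^L$ and
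$$\operatorname{dist}(\operatorname{span}\Pi V,V)\le\sum_{i=1}^L2^{-(L-i)}\eta_i\lesssim\frac{D_n^\perp}{N\Delta}.\tag{19}$$

Now suppose $P^+\Pi w_0=0$. Every iterate $w_i$ must satisfy $\|w_i^+\|\le\|w_i^-\|$, since otherwise (18) would force $w_L^+\ne0$. So $\|w_i^-\|\le\frac{1+\eta}{1-\eta}\|w_{i-1}^-\|\le\frac32\|w_{i-1}^-\|$. Such vectors $w_0$ form a subspace of codimension at most $k$, and hence $\sigma_{k+1}(\Pi)\le(3/2)^L$.

Let $U$ be the top-$k$ left singular subspace of $\Pi$. For any $d\times k$ matrix $X$ such that $\Pi X$ has rank $k$,
$$\operatorname{dist}(\operatorname{span}\Pi X,U)\le\frac{\sigma_{k+1}(\Pi)\|X\|}{\sigma_k(\Pi X)} .$$
This is at most $2^{-L}$ for $X=V$. By Lemma 4, it is at most $K^22^{-L}$ when $X$ is the Gaussian matrix of Step 4. The triangle inequality and (19) now give
$$\operatorname{dist}(Q,V)\le C\frac{D_n^\perp}{N\Delta}+(K^2+1)2^{-L}\le C\frac{D_n^\perp}{N\Delta}+N^{-3}.\qquad∎$$
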